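# How Much of a Multiple Markov Chain Can a Filter Discard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transition filter stores a Markov chain only where certain transitions, chosen in advance, occur. We ask how sparse such a filter can be for chains of known order $s$ on $k$ letters, with a known initial state and positive transition probabilities. The least number of recorded transitions that identifies every such chain is $(1+O(1/k))k^{(s+1)/2}$ for odd $s$ and $(\frac12+O(1/k))k^{s/2+1}$ for even $s$, uniformly in $s$. We then evaluate storage and precision at the chain of independent uniform letters. There we determine, up to absolute constants, the least fraction of letters stored by an identifiable filter. For every storage budget above a constant multiple of this fraction, we determine the least asymptotic Cramér–Rao bound on the total variance, again up to absolute constants. In particular, at this chain a filter storing a fraction $\sigma$ of the letters multiplies the bound by at least a constant times $\sigma^{-2}$, whereas shortening the record multiplies it by $\sigma^{-1}$.

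## 1. Introduction

Ghosh and Chakraborty (3) proposed to reduce a long realization of a Markov chain by recording a prescribed set of transitions and treating the rest as missing. They proposed sufficient conditions for identifiability and estimated the parameters by the EM algorithm. They handle a chain of order $s$ on $k$ letters by passing to the simple chain of its $s$-tuples. Their conditions then require a recorded transition out of each of the $k^s$ states. When $s$ is large compared with $k$, such a filter stores nearly every letter of a uniformly random sequence.

This raises the question of how much of a multiple Markov chain can be discarded, and at what cost in precision.

Inference from a few visible transitions has been studied in continuous time by Harunari, Dutta, Polettini and Roldán (7) and by van der Meer, Ertel and Seifert (10). Gu (5) recently showed that the generator is identified when every state is both the source and the target of a visible transition, as happens for a spanning cycle. This again takes at least one transition per state. Burgarth (2) identifies a chain from a zero forcing set of observed states. He assumes that the reverse of each possible transition is possible, which fails for the chain of $s$-tuples when $s\ge2$. We know of no earlier determination of the least size of a filter for multiple chains, or of the best precision for a given storage.

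We show that the least number of recorded transitions has order $k^{\lceil (s+1)/2\rceil}$, and we find the leading constant for large alphabets. For odd $s$ it is enough to record the transitions that spell a square $uu$. This result concerns all positive chains simultaneously.

Storage and precision depend on the true chain, and we evaluate them at the chain of independent uniform letters. The least stored fraction compatible with identifiability then has order
$$\sigma_0=(s+1)\,k^{-\lfloor (s+1)/2\rfloor}.$$
With a budget $2\sigma_0\le\sigma\le1$, the best filter multiplies the asymptotic Cramér–Rao bound on the total variance by a factor of order
$$\left(\frac{s+1}{\sigma\,(1+\log_k(\sigma/\sigma_0))}\right)^2 .$$
All implied constants are independent of $k$, $s$ and $\sigma$.

Section 2 fixes the notation. Section 3 treats the number of recorded transitions and Section 4 the stored fraction. Section 5 states the result on precision, and Section 6 gives a numerical example. The proof of the theorem of Section 5 is in the appendix.

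## 2. Setup

Let $\mathcal S=\{1,\dots,k\}$ with $k\ge2$, let $s\ge1$, and put
$$n=s+1,\qquad h=\lfloor n/2\rfloor,\qquad \sigma_0=nk^{-h}.$$
Let $X_1,X_2,\dots$ be a Markov chain of order $s$ on $\mathcal S$ whose initial word $X_1\cdots X_s=\xi$ is known. All our bounds hold for every choice of $\xi$.

A transition is a word $x\in\mathcal S^n$. Its probability $p(x)$ is the probability that $x_n$ follows $x_1\cdots x_{n-1}$, and we assume $p(x)>0$ for all $x$. There are $d=(k-1)k^{n-1}$ free parameters. We write $X_{[t]}=X_t\cdots X_{t+n-1}$ for the $t$-th transition.

A *filter* is a set $W\subseteq\mathcal S^n$ of *recorded words*. The observed data are
$$Z_t=\begin{cases}X_{[t]}&\text{if }X_{[t]}\in W,\\ \text{blank}&\text{otherwise.}\end{cases}$$
The set $W$ lists the possible transitions at which the filter matrix of (3) equals $1$. The sequence $(Z_t)$ and the filtered chain of that paper determine each other.

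A letter is *stored* if it lies in an occurrence of a recorded word. A *recorded prefix* or *recorded suffix* is a prefix or suffix of a word of $W$, the whole word being allowed.

**Example 1.** Let $k=2$, $s=3$ and $W=\{1111,1212,2121,2222\}$. The chain `1121221122221` is stored as `_1212___2222_`.

We call the chain with $p\equiv1/k$ the *uniform chain*.

## 3. Identifiability

**Definition 2.** A filter is *identifiable* if distinct positive transition probabilities give distinct laws of $(Z_t)_{t\ge1}$. We denote by $m(k,s)$ the least size of an identifiable filter.

An unrecorded transition becomes visible when it straddles two adjacent recorded words. Each of these words needs to supply only half of it, and this is the source of the square root. In the next proof we compare log-probabilities up to telescoping terms, as is usual for Gibbs measures; see Parry and Pollicott (9).

**Lemma 3.** *A filter $W$ is identifiable if it satisfies the following conditions.*

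*a) Every word $y$ with $0\le|y|\le n-2$ can be written as $y=y'y''$ so that, for all letters $a,b$, the word $ay'$ is a recorded suffix and $y''b$ is a recorded prefix.*

*b) The vectors of letter counts of the words of $W$ span $\mathbb R^k$.*

*Proof.* Suppose $p$ and $\tilde p$ give the same law, and let $f=\log p-\log\tilde p$. Take the least $D\in\{1,\dots,n\}$ for which there are functions $\psi$ on $\mathcal S^D$ and $g$ on $\mathcal S^{n-1}$ with
$$f(x)=\psi(x_{n-D+1}\cdots x_n)+g(x_2\cdots x_n)-g(x_1\cdots x_{n-1}).\tag{3.1}$$
Let $w,w'\in W$ and $v=ww'$. The probability $P(Z_{2n}=w'\mid Z_n=w)$ is a product of $n$ transition probabilities, and it is the same for both chains. Hence
$$\sum_{j=n+1}^{2n}\psi(v_{j-D+1}\cdots v_j)+g(w'_2\cdots w'_n)-g(w_2\cdots w_n)=0.\tag{3.2}$$

Suppose $D\ge2$, and fix a word $y=y'y''$ of length $D-2$, split as in a). For each $a$ choose $w_a\in W$ ending in $ay'$, and for each $b$ choose $w'_b\in W$ beginning with $y''b$. In (3.2) for $w_aw'_b$, one term of the sum is $\psi(ayb)$. The earlier terms do not depend on $b$, the later terms do not depend on $a$, and each term in $g$ depends on only one of $a,b$. Therefore
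$$\psi(ayb)=\psi_1(ay)+\psi_2(yb)=(\psi_1+\psi_2)(yb)-[\psi_1(yb)-\psi_1(ay)]$$
for some functions $\psi_1,\psi_2$ on $\mathcal S^{D-1}$. The bracket can be absorbed into $g$, which contradicts the minimality of $D$.

Thus $D=1$. Taking $w=w'$ in (3.2) and using b) gives $\psi=0$. Exponentiating (3.1) and summing over $x_n$ shows that $e^g$ is harmonic for the irreducible chain of $s$-tuples defined by $\tilde p$. So $g$ is constant and $p=\tilde p$. ∎

We apply the lemma to three classes of filters.

**Class 1.** For $n=2h$, let $W=\{uu:u\in\mathcal S^h\}$.

**Class 2.** For $n=2h+1$, split $\mathcal S$ into sets $\mathcal S_1,\mathcal S_2$ of sizes $\lceil k/2\rceil,\lfloor k/2\rfloor$, and fix a surjection $\pi:\mathcal S_1\to\mathcal S_2$. Let $W$ consist of

a) the words $u\,u_1u$, where $u\in\mathcal S^h$ and $u_1$ is its first letter;

b) the words $\pi(a)\,v\,a$, where $a\in\mathcal S_1$ and $v$ is a palindrome of length $2h-1$.

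**Class 3.** Let $1\le r\le h$, and let $M\subseteq\mathcal S^r$ be a nonempty set of *markers*. Let $W_M$ consist of the words that begin or end with a marker.

**Corollary 4.** *The filters of these three classes are identifiable.*

*Proof.* Classes 1 and 2 contain the constant words, which gives b). In both classes every word of length $h$ is a recorded prefix and a recorded suffix. This gives a) for $|y|\le 2h-2$.

In Class 2 it remains to treat $|y|=2h-1$. A word of length $h+1$ is a recorded suffix if it ends in $\mathcal S_1$, and a recorded prefix if it begins in $\mathcal S_2$. We therefore cut $y$ just after its middle letter if that letter lies in $\mathcal S_1$, and just before it otherwise.

In Class 3 every word of length $n-r\ge n/2$ is a recorded prefix and a recorded suffix, which gives a). Fix $\mu\in M$. A function on $\mathcal S$ that sums to zero along every word $\mu a^{n-r}$ is constant, and hence zero. This gives b). ∎

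For the converse we look for two transitions that the filter cannot tell apart. The *centre* of a word of length $n$ is its position $h+1$.

**Definition 5.** A word $x\in\mathcal S^n$ is *exposed* if at least one of the following holds.

a) A prefix of $x$ of length at least $h+1$ is a recorded suffix or a suffix of $\xi$.

b) A suffix of $x$ of length at least $n-h$ is a recorded prefix.

c) For some $l$ with $n-h\le l<n$, the first $l$ letters of $x$ form the same word as the last $l$ letters.

The next proof uses marked occurrences as in Goulden and Jackson (4). That overlaps govern the statistics of words is the principle of Guibas and Odlyzko (6). The exchange of one word for another is familiar from the marker method; see Boyle, Lind and Rudolph (1).

**Lemma 6.** *If $W$ is identifiable, then a fraction at least $1-1/k$ of the words of length $n$ is exposed.*

*Proof.* Otherwise there are two unexposed words $x,x'$ that differ exactly at the centre.

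Consider an occurrence of $x$ in a sequence beginning with $\xi$. Any interval of length $n$ containing its centre meets it in a prefix of length at least $h+1$ or in a suffix of length at least $n-h$. Since $h+1\ge n-h$, Definition 5 shows that the centre lies in no recorded occurrence, in no other occurrence of $x$, and outside the initial word. The same holds for $x'$.

Let $\Omega_T$ be the set of words of length $T$ beginning with $\xi$, and fix a set $J$ of starting positions. Changing the centres is then a bijection from the words of $\Omega_T$ having $x$ at every position of $J$ to those having $x'$ there. An interval of length $n$ containing a changed letter is unrecorded both before and after the change. So the bijection preserves the filtered data $Z$.

Let $N_x(v)$ count the occurrences of $x$ in $v$. Summing over $J$ gives, for every function $G$,
$$\sum_{v\in\Omega_T}2^{N_x(v)}G(Z(v))=\sum_{v\in\Omega_T}2^{N_{x'}(v)}G(Z(v)).\tag{3.3}$$

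Let $A_x$ be the matrix indexed by $\mathcal S^s$ that gives weight $2$ to the transition $x$, weight $1$ to the other possible transitions, and is zero elsewhere. It is primitive. Let $\theta_x$ be its Perron root and $\eta_x$ a positive right eigenvector. Then
$$p_x(y)=\frac{2^{\mathbf 1\{y=x\}}\,\eta_x(y_2\cdots y_n)}{\theta_x\,\eta_x(y_1\cdots y_{n-1})}$$
defines a positive chain of order $s$.

By the Perron–Frobenius theorem, $\theta_x^{-T}A_x^T\mathbf 1$ tends to a positive multiple of $\eta_x$ as the power $T$ tends to infinity. So under the probability on $\Omega_T$ proportional to $2^{N_x}$, the law of any fixed initial segment tends to its law under $p_x$. By (3.3), the chains $p_x$ and $p_{x'}$ have the same filtered law.

Taking $G=1$ in (3.3) also gives $\theta_x=\theta_{x'}=\theta$. The product of $p_x$ over the $n$ cyclic rotations of $x$ is at least $2\theta^{-n}$. The corresponding product of $p_{x'}$ equals $\theta^{-n}$, because $x'$ has different letter counts from $x$. Hence $p_x\ne p_{x'}$, and $W$ is not identifiable. ∎

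**Theorem 7.** *For all $k\ge2$ and $h\ge1$,*
$$\frac{(k-1)^2}{k(k+1)}\,k^h-1\le m(k,2h-1)\le k^h$$
*and*
$$\frac{(k-1)^2}{2k}\,k^h-1\le m(k,2h)\le\left(\lceil k/2\rceil+1\right)k^h.$$

*Proof.* Classes 1 and 2 give the upper bounds. For the lower bounds put
$$\beta=\sum_{i\ge h+1}k^{-i}+\sum_{i\ge n-h}k^{-i}=\frac{k^{-h}+k^{h+1-n}}{k-1}.\tag{3.4}$$
A prescribed prefix or suffix of length $i$ occurs in a fraction $k^{-i}$ of the words. Condition c) of Definition 5 with a given $l$ holds for a fraction $k^{-l}$. So the exposed fraction is at most $(|W|+1)\beta$, and Lemma 6 gives $|W|+1\ge(1-1/k)/\beta$. ∎

The two bounds agree up to a factor $1+O(1/k)$, uniformly in $s$. Since $m(k,s)\ge1$, they also determine $m(k,s)$ up to an absolute constant for every alphabet.

## 4. Amount of stored data

The size of a filter does not determine how many letters it stores, because occurrences may overlap. A large filter with strongly clustered occurrences might store less than a small one. We show that clustering lowers the threshold by at most a constant factor.

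**Definition 8.** The *stored fraction* $\sigma(W)$ is the probability that a given letter of a two-sided sequence of independent uniform letters is stored.

For an integer $0\le\ell<n$, a word $x\in\mathcal S^n$ is *$\ell$-clear* if no prefix of $x$ of length at least $n-\ell$ is a recorded suffix, and no suffix of $x$ of length at least $n-\ell$ is a recorded prefix.

We note that $|W|k^{-n}\le\sigma(W)\le n|W|k^{-n}$.

**Lemma 9.** *If $n/4\le\ell<n$, the fraction of words that are not $\ell$-clear is at most $36\,\sigma(W)k^\ell/n$.*

*Proof.* We may assume $W\ne\emptyset$. Let $\gamma_i$ be the fraction of words of length $i$ that are recorded suffixes. Choose $W'\subseteq W$ containing exactly one word with each of these suffixes. Let $N$ count the occurrences of words of $W'$ that cover position $0$, so that $EN=n\gamma_ik^{i-n}$.

For $1\le\delta<n$, at most $\max(1,k^{i-n+\delta})$ words of $W'$ have a prescribed suffix of length $n-\delta$. Hence
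$$P(X_{[t-\delta]}\in W'\mid X_{[t]})\le k^{-\delta}+k^{i-n}.$$
It follows that $EN^2\le(3+2nk^{i-n})EN$. Since $\sigma(W)\ge P(N>0)\ge(EN)^2/EN^2$, we obtain
$$\gamma_i\le\sigma(W)\left(3k^{n-i}/n+2\right).$$
Also $n(\ell+1)\le4\ell(\ell+1)\le6\cdot2^\ell$, and so
$$\sum_{i=n-\ell}^n\gamma_i\le\sigma(W)\left(6k^\ell/n+2(\ell+1)\right)\le18\,\sigma(W)k^\ell/n.$$
The same bound holds for recorded prefixes, by reflection. ∎

**Theorem 10.** *For all $k\ge2$ and $s\ge1$, the least stored fraction of an identifiable filter lies between $\sigma_0/400$ and $2\sigma_0$.*

*Proof.* Class 3 with a single marker of length $h$ gives the upper bound.

Let $W$ be identifiable. A word exposed through a recorded prefix or suffix is not $h$-clear. By (3.4), the other exposed words form a fraction at most $\beta\le3k^{-h}$. Lemmas 6 and 9 give
$$\tfrac12\le36\,\sigma(W)/\sigma_0+3k^{-h}.$$
If $k^h\ge12$, this yields $\sigma(W)\ge\sigma_0/144$. If $k^h<12$, then $nk^{n-h}\le363$, the maximum being at $k=11$, $n=3$. As $W$ is nonempty, $\sigma(W)\ge k^{-n}\ge\sigma_0/363$. ∎

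## 5. Precision of estimation

Let $H$ be the $d$-dimensional space of real functions on $\mathcal S^n$ whose sum over the last letter is zero. We give it the inner product $\langle\phi,\phi'\rangle=k^{-n}\sum_x\phi(x)\phi'(x)$ and parametrize the model by $p=(1+\phi)/k$.

At the uniform chain, the score of $T$ complete transitions in the direction $\phi$ is
$$S_T(\phi)=\sum_{t=1}^T\phi(X_{[t]}).$$
The score of the filtered data is its conditional expectation. So their Fisher information is the operator $I_T$ on $H$ given by
$$\langle I_T\phi,\phi\rangle=E\left|E\big(S_T(\phi)\mid Z_1,\dots,Z_T\big)\right|^2.\tag{5.1}$$

**Definition 11.** The *variance inflation* of $W$ at the uniform chain is
$$V(W)=\limsup_{T\to\infty}\frac Td\operatorname{tr}I_T^{-1},$$
where the trace is infinite if $I_T$ is singular.

The terms of $S_T(\phi)$ are martingale differences, so $ES_T(\phi)^2=T\|\phi\|^2+O(1)$. Thus $V=1$ for the complete data, and $V(W)\ge1$ always. The number $V(W)$ is the asymptotic factor by which filtering multiplies the Cramér–Rao bound for $\sum_x\operatorname{Var}\hat p(x)$.

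**Theorem 12.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $s\ge1$ and $0<\sigma\le1$, and put*
$$\kappa=1+\max\{0,\log_k(\sigma/\sigma_0)\}.$$

*a) Every filter with $\sigma(W)\le\sigma$ satisfies $V(W)\ge c\left(\dfrac{n}{\kappa\sigma}\right)^2$.*

*b) If $\sigma\ge2\sigma_0$, some filter of Class 3 satisfies $\sigma(W)\le\sigma$ and $V(W)\le C\left(\dfrac{n}{\kappa\sigma}\right)^2$.*

The proof is in the appendix. Since $\kappa\le1+h\le n$, part a) has the following consequence.

**Corollary 13.** *Every nonempty filter satisfies $V(W)\ge c/\sigma(W)^2$.*

When $\sigma\ge k^{-n/4}$, the ratio $\kappa/n$ is bounded below by a positive absolute constant. So the order $\sigma^{-2}$ is attained whenever $\max(2\sigma_0,k^{-n/4})\le\sigma\le1$.

Keeping the first $\sigma T$ transitions and discarding the others inflates the bound by only $1/\sigma$. At the uniform chain, every filter with $\sigma(W)<c$ is therefore less precise in this sense than a shortened record with the same number of letters. This holds for simple chains too, and it holds although we have charged nothing for the positions of the blanks.

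We have not optimized the constants, so the comparison concerns large reductions of the data. We make no claim about the optimal storage or precision at chains other than the uniform one.

## 6. Numerical example

A DNA model of order $9$ has $k=4$, $n=10$ and $786432$ free parameters.

A filter with a recorded transition out of every state has at least $4^9=262144$ words. At the uniform chain it records each transition with conditional probability at least $1/4$. Its stored fraction is therefore at least $1-(3/4)^{10}>94\%$.

The $1024$ squares of Class 1 identify every positive chain in this model, and their stored fraction is at most $10/1024<1\%$. By Theorem 7, no filter with fewer than $460$ words is identifiable.

## 7. Appendix

### Proof of Theorem 12

All probabilities refer to the uniform chain. Expectations of local quantities away from the initial word are computed for a two-sided sequence of independent uniform letters.

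**Part 1: the lower bound.**

Put $\tau=54\sigma\kappa/n$. Since $V\ge1$, we may assume $\tau<1/108$. We construct many orthogonal directions in $H$ that are informative only when recorded words can reach the transition from both sides.

**Step 1.** Let $\ell_0=\lfloor h-\kappa\rfloor-11$. Put $\ell=\ell_0$ if $\ell_0\ge n/4$, and $\ell=0$ otherwise. We say *clear* for $\ell$-clear. We claim that at most $k^n/108$ words are not clear.

In the first case we use $\sigma\le nk^{\kappa-1-h}$. Lemma 9 then bounds their fraction by $36\cdot2^{-12}<1/108$.

In the second case $h-\kappa-12<n/4$, so $n<4\kappa+50\le54\kappa$ and $\sigma\le\tau$. The words that are not clear are those of $W$, and their fraction is at most $\sigma<1/108$.

**Step 2.** Put $q=\ell+1$ and $q'=n-\ell$, so that $q<q'$. If $X_{[1]}$ is clear, no recorded occurrence covers both positions $q$ and $q'$. Equivalently, none ends in $[q',q'+2\ell]$. We claim that
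$$P(X_{[1]}\text{ is clear and }X_q\text{ is stored})\le\tau,\tag{7.1}$$
and likewise for $q'$.

For $\ell=0$ this follows from $\sigma\le\tau$. For $\ell>0$, let $E_i$ be the event that a recorded occurrence ends at $i$ and none ends in $[i+1,i+2\ell+1]$. The events $E_0,\dots,E_{2\ell+1}$ are disjoint. Each implies that $X_0$ is stored, because $2\ell+1<n$. Hence
$$P(E_i)\le\frac{\sigma}{2\ell+2}\le\frac{2\sigma}n.$$
On the event in (7.1) some recorded occurrence ends in $[q,q'-1]$, and $E_i$ holds for the last such end $i$. Since
$$q'-q=n-2\ell-1\le2(h-\ell)\le26\kappa,$$
(7.1) follows. Reflection gives the claim for $q'$.

**Step 3.** Pair the letters as $\{1,2\},\{3,4\},\dots$, and let $J=\{q,q',n\}$, a set of two or three positions. A *cube* is a set $Q\subseteq\mathcal S^n$ obtained by prescribing a letter at each position outside $J$ and a pair at each position in $J$. The cubes are disjoint, each has at most $8$ words, and there are at least $k^n/27$ of them. The functions
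$$\phi_Q(x)=\mathbf 1_Q(x)\prod_{j\in J}(-1)^{x_j}$$
belong to $H$ and are orthogonal.

Call $Q$ clear if all its words are clear. For such a cube, let $L_t$ be the indicator that, for some $x\in Q$, writing $x$ in place of $X_{[t]}$ makes its $q$-th letter stored. Define $R_t$ in the same way with $q'$. By Step 2, $L_t$ depends only on the $n-1$ letters preceding $X_{[t]}$, and $R_t$ only on the $n-1$ letters following it.

Write $L_Q,R_Q$ for their means. A union bound over $x\in Q$ and (7.1) give
$$\sum_{Q\text{ clear}}(L_Q+R_Q)\le2\tau k^n.$$
At most $k^n/108$ cubes are not clear, and at most $k^n/108$ clear cubes have $L_Q+R_Q>216\tau$. So at least $k^n/54$ clear cubes satisfy
$$L_QR_Q\le(108\tau)^2.\tag{7.2}$$

**Step 4.** Fix such a cube and let $t\ge2n$. On the event $\{X_{[t]}\in Q,\ L_t=0\}$, replace the $q$-th letter of $X_{[t]}$ by its partner. This is a measure-preserving involution of the event. It leaves the filtered data unchanged and changes the sign of $\phi_Q(X_{[t]})$. The same argument with $q'$ applies on $\{X_{[t]}\in Q,\ L_t=1,\ R_t=0\}$.

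Therefore $\phi_Q(X_{[t]})$ has the same conditional expectation given $Z_1,\dots,Z_T$ as
$$\Psi_t=\phi_Q(X_{[t]})L_tR_t.$$
The variables $\Psi_t$ have mean zero, and $\Psi_t,\Psi_{t+\delta}$ are independent for $\delta\ge3n$. For $\delta\ge0$, dropping the two inner indicators and using independence gives
$$|E\Psi_t\Psi_{t+\delta}|\le L_QR_Q\,P(X_{[t]}\in Q,\ X_{[t+\delta]}\in Q).$$
The last probability equals $\|\phi_Q\|^2$ for $\delta=0$, and is at most $8k^{-\min(\delta,n)}\|\phi_Q\|^2$ for $\delta\ge1$. Also $\sum_{\delta=1}^{3n}k^{-\min(\delta,n)}\le2$.

Conditional expectation is a contraction in $L^2$, and the terms with $t<2n$ are bounded. So (5.1) and (7.2) yield
$$\limsup_{T\to\infty}T^{-1}\langle I_T\phi_Q,\phi_Q\rangle\le33(108\tau)^2\|\phi_Q\|^2.$$

**Step 5.** If $I_T$ is nonsingular and $(e_i)$ is an orthonormal family, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}I_T^{-1}\ge\sum_i\langle I_T^{-1}e_i,e_i\rangle\ge\sum_i\langle I_Te_i,e_i\rangle^{-1}.$$
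Apply this to the normalized functions $\phi_Q$ of the cubes satisfying (7.2). Since $d\le k^n$, we get
$$V(W)\ge\frac1{54\cdot33\,(108\tau)^2},$$
which proves a).

**Part 2: the upper bound.**

We construct statistics whose covariances with the score recover the coordinates of $\phi$. They use inverse probability weights in the manner of Horvitz and Thompson (8), combined so as to cancel the influence of the markers.

**Step 1.** Let $\rho_*=\sigma/(2n)$, so that $k^{-h}\le\rho_*\le1/(2n)$. Put $r=\lceil\log_k(1/\rho_*)\rceil$, which lies in $[1,h]$. Choose any $M\subseteq\mathcal S^r$ with $|M|=\lfloor\rho_*k^r\rfloor$, so that $1\le|M|<k$. Set
$$\rho=|M|k^{-r},\qquad K=n-2r+1.$$
Then
$$\rho_*/2\le\rho\le\rho_*,\qquad\sigma(W_M)\le2n\rho\le\sigma,\qquad\kappa\le h-r+3\le3K.$$
It therefore suffices to prove $V(W_M)=O((\rho K)^{-2})$. All implied constants below are absolute.

We complexify $H$, which does not change the trace. Let $\zeta$ be a primitive $k$-th root of unity. For $1\le D\le n$ and $\alpha\in\{0,\dots,k-1\}^D$ with $\alpha_1\ne0$ and $\alpha_D\ne0$, put
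$$\chi_\alpha(y)=\zeta^{\alpha_1y_1+\dots+\alpha_Dy_D}.$$
Regarded as functions of the last $D$ letters of a transition, these form an orthonormal basis of $H$. With $u=n-D$, at most $dk^{-u}$ of them have length $D$.

**Step 2.** For each $u$ we choose real weights $\lambda_{ij}$, indexed by $i,j\ge0$ and supported on $u-1\le i+j\le u+K-1$, such that
$$\sum_{i,j}\lambda_{ij}=1,\qquad\sum_j\lambda_{ij}=0\ \ (i<u),\qquad\sum_i\lambda_{ij}=0\ \ (j<u).\tag{7.3}$$
If $K\ge2(u+1)$, take equal weights on the set $\{i,j\ge u,\ i+j\le u+K-1\}$, which has at least $K^2/8$ points. Otherwise take weight $1$ on $i+j=u$ and weight $-1$ on $i+j=u-1$. In both cases (7.3) holds, and
$$\sum\lambda_{ij}^2\le8(u+1)^3/K^2,\qquad\sum|\lambda_{ij}|\le2n.\tag{7.4}$$

Consider the block $Y_t=X_t\cdots X_{t+D-1}$, and define
$$A_{t,i}=\rho^{-1}\mathbf 1\{X_{t-i-r}\cdots X_{t-i-1}\in M\},$$
$$B_{t,j}=\rho^{-1}\mathbf 1\{X_{t+D+j}\cdots X_{t+D+j+r-1}\in M\},$$
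$$\Lambda_t=\sum_{i,j}\lambda_{ij}A_{t,i}B_{t,j},\qquad U_t^\alpha=\overline{\chi_\alpha(Y_t)}\,\Lambda_t.$$
The variable $U_t^\alpha$ has mean zero and depends only on positions in $(t-2n,t+2n)$.

For $5n\le t\le T-5n$ it is a function of $Z_1,\dots,Z_T$. Indeed, the filtered data show which markers are present. If both markers of a term are present, they are separated by $i+D+j\le2(n-r)$ letters. These letters are covered by the recorded word that begins with the left marker and the one that ends with the right marker.

**Step 3.** We claim that, for these $t$ and every $\phi\in H$,
$$E\big[U_t^\alpha S_T(\phi)\big]=\langle\phi,\chi_\alpha\rangle.\tag{7.5}$$
Consider the term $\phi(X_I)$ of the score that belongs to an interval $I$ of length $n$. If $I$ does not contain the block $Y_t$, it misses one of the end letters of the block. Averaging over that letter gives $E[U_t^\alpha\phi(X_I)]=0$.

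Suppose $I$ contains the block. Put $a_i=E(A_{t,i}\mid X_I)$ and $b_j=E(B_{t,j}\mid X_I)$. The interval can meet the positions of the left marker only if $i<u$, those of the right marker only if $j<u$, and both only if $i+j\le u-2$. So $a_i=1$ for $i\ge u$, and $b_j=1$ for $j\ge u$, and $(a_i-1)(b_j-1)=0$ on the support of $\lambda$. Conditional independence and (7.3) give
$$E(\Lambda_t\mid X_I)=\sum_{i,j}\lambda_{ij}\big(1+(a_i-1)+(b_j-1)\big)=1.$$
Hence $E[U_t^\alpha\phi(X_I)]=E[\overline{\chi_\alpha(Y_t)}\phi(X_I)]$. This equals $\langle\phi,\chi_\alpha\rangle$ if $I$ ends where the block ends. Otherwise it is zero, because $\phi$ sums to zero over its last letter. This proves (7.5).

Let $G_\alpha$ be the average of $U_t^\alpha$ over $5n\le t\le T-5n$. By (5.1), (7.5) and the Cauchy–Schwarz inequality,
$$|\langle\phi,\chi_\alpha\rangle|^2\le E|G_\alpha|^2\,\langle I_T\phi,\phi\rangle\quad\text{for all }\phi\text{ and }\alpha.$$
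So $I_T$ is nonsingular. Taking $\phi=I_T^{-1}\chi_\alpha$ gives $\langle I_T^{-1}\chi_\alpha,\chi_\alpha\rangle\le E|G_\alpha|^2$. Summing over $\alpha$ and letting $T\to\infty$, we get
$$d\,V(W_M)\le\sum_\alpha\sum_{|\delta|<4n}E\big[U_0^\alpha\overline{U_\delta^\alpha}\big].\tag{7.6}$$

**Step 4.** We first bound the terms with $\delta=0$. Consider the matrix with entries $EA_{0,i}A_{0,i'}$ for $0\le i,i'<2n$, a range that contains all the indices in use. Its diagonal entries equal $\rho^{-1}$. An entry at distance $l\ge1$ from the diagonal is at most
$$\rho^{-1}|M|k^{-\min(l,r)}\le\rho^{-1}(k^{1-l}+\rho).$$
Its row sums, and hence its operator norm, are at most $\rho^{-1}(5+2n\rho)\le6/\rho$. The same holds for the $B_{0,j}$, which are independent of the $A_{0,i}$. Therefore
$$E|U_0^\alpha|^2=E\Lambda_0^2\le36\rho^{-2}\sum\lambda_{ij}^2.$$
By (7.4), these terms contribute to (7.6) at most
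$$288\,d\,(\rho K)^{-2}\sum_{u\ge0}2^{-u}(u+1)^3=O\big(d(\rho K)^{-2}\big).$$

**Step 5.** Fix $D$ and $\delta\ge1$. The sum of the corresponding terms of (7.6) over all $\alpha$ of length $D$ is $E[\Pi\Lambda_0\Lambda_\delta]$, where
$$\Pi=\prod_{l=0}^{D-1}\Big(k\,\mathbf 1\{X_l=X_{l+\delta}\}-\mathbf 1\{l=0\text{ or }l=D-1\}\Big).$$
Revealing the letters from left to right shows that the events $\{X_l=X_{l+\delta}\}$ are independent, each with probability $1/k$. Hence $E|\Pi|\le4$.

Expand $\Lambda_0\Lambda_\delta$, and bound each factor $B_{0,j}$ and $A_{\delta,i'}$ by $\rho^{-1}$. The remaining factors $A_{0,i}$, $|\Pi|$ and $B_{\delta,j'}$ depend on disjoint sets of letters, and the two marker factors have mean $1$. By (7.4),
$$|E[\Pi\Lambda_0\Lambda_\delta]|\le16n^2\rho^{-2}.$$
Negative shifts give the complex conjugates. There are at most $8n^2$ pairs $(D,\delta)$, so the terms with $\delta\ne0$ contribute at most $128n^4\rho^{-2}$. This is $O(d(\rho K)^{-2})$, because $K\le n$ and $d\ge2^{n-1}$.

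Together with Step 4 and (7.6), this gives $V(W_M)=O((\rho K)^{-2})$, which proves b). ∎

## References

1. M. Boyle, D. Lind and D. Rudolph, *The automorphism group of a shift of finite type*, Transactions of the American Mathematical Society **306** (1988), 71–114.
2. D. K. Burgarth, *Identifying combinatorially symmetric hidden Markov models*, arXiv:1709.02932 (2017).
3. A. K. Ghosh and A. Chakraborty, *Data reduction in Markov model using EM algorithm*, arXiv:1807.05662 (2018).
4. I. P. Goulden and D. M. Jackson, *An inversion theorem for cluster decompositions of sequences with distinguished subsequences*, Journal of the London Mathematical Society (2) **20** (1979), 567–576.
5. J. Gu, *Excursion-resolved thermodynamic inference without observing reverse transitions*, arXiv:2609.39205 (2026).
6. L. J. Guibas and A. M. Odlyzko, *String overlaps, pattern matching, and nontransitive games*, Journal of Combinatorial Theory, Series A **30** (1981), 183–208.
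7. P. E. Harunari, A. Dutta, M. Polettini and É. Roldán, *What to learn from a few visible transitions' statistics?*, Physical Review X **12** (2022), 041026.
8. D. G. Horvitz and D. J. Thompson, *A generalization of sampling without replacement from a finite universe*, Journal of the American Statistical Association **47** (1952), 663–685.
9. W. Parry and M. Pollicott, *Zeta functions and the periodic orbit structure of hyperbolic dynamics*, Astérisque **187–188** (1990).
10. J. van der Meer, B. Ertel and U. Seifert, *Thermodynamic inference in partially accessible Markov networks: a unifying perspective from transition-based waiting time distributions*, Physical Review X **12** (2022), 031025.
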